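# Records, Extremal Indices, and Geometric Ergodicity of Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times the running maximum of a stationary reversible Markov chain can increase. With no further assumption, the number $R_n$ of such records in $n$ steps satisfies $P(R_n\ge k)\le 5e^{-k^2/(4n)}$, and the exponent cannot be improved. For a geometrically ergodic chain with continuous marginal distribution and extremal index $\theta$, all limit points of $R_n/\log n$ lie almost surely in $[1,\theta^{-1/2}]$. Every value in this interval occurs, and the upper bound fails without reversibility. We also find the sharp growth exponent under polynomial mixing, and apply the results to Metropolis algorithms.

**Keywords:** Records; Extremal Index; Geometric Ergodicity; Reversible Markov Chains; MCMC.

## 1 Introduction

The extremal index $\theta$ measures how much dependence lowers the maximum of a stationary sequence. Roberts, Rosenthal and Sousa [14] studied it for chains arising in MCMC. They found that it is zero for the random walk Metropolis (RWM) algorithm on a Cauchy density, and positive for a class of geometrically ergodic chains. Their results concern the height of the running maximum. Here we ask how often the running maximum *changes*, that is, how many records the chain sets.

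For a general stationary chain there is no useful bound, since a slow rotation of the circle sets a record at every step for a long time. All the examples in [14] are reversible, however, and reversibility turns out to impose a square root.

We show that a stationary reversible chain, observed through any real function, sets at most about $\sqrt n$ records in $n$ steps, with a Gaussian tail. At a geometric time, the symmetric random walk maximizes every rising factorial moment of the number of records. Thus the distribution-free identities of Sparre Andersen for random walks become inequalities valid for all reversible chains.

Under geometric ergodicity, the number of records lies asymptotically between $\log n$ and $\theta^{-1/2}\log n$. The upper value is attained under the monotonicity conditions used in [14]. For RWM the constant is $\sqrt{a/\theta}$, where $a$ is the acceptance rate far out in the tail. A non-reversible chain can have the constant $1/\theta$.

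Section 2 gives definitions and earlier results. The universal bound is proved in section 3. Sections 4 and 5 treat geometrically ergodic and polynomially mixing chains. Section 6 contains examples, including those which show that the results are sharp.

## 2 Records and the Extremal Index

Let $\{X_n\}$ be a stationary reversible Markov chain on a standard Borel space, with kernel $P$ and stationary distribution $\pi$. We write $P_x$ and $\mathbf E_x$ for the chain started at $x$. Norms and inner products are those of $L^2(\pi)$.

Fix a measurable real function $f$, and put $Y_n=f(X_n)$ and $M_n=\max(Y_0,\dots,Y_n)$. Let $F$ be the distribution function of $Y_0$, and $\bar F=1-F$. For chains on the real line we take $f(x)=x$.

A time $n\ge1$ is a *record time* if $Y_n>M_{n-1}$, and $R_n$ is the number of record times in $\{1,\dots,n\}$. We also call $0$ a record time, although $R_n$ does not count it. Throughout, $s\in(0,1)$, $\delta=\sqrt{1-s}$, and $N$ is independent of the chain with $P(N\ge n)=s^n$ for $n\ge0$.

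For i.i.d. variables with continuous $F$, Rényi [12] proved that $R_n/\log n\to1$ almost surely. The other classical case goes back to Sparre Andersen [16]; see Majumdar and Ziff [10] for the last formula.

**Theorem 2.1** *For a random walk whose increments have a symmetric continuous distribution,*
$$\sum_{n\ge0}s^nP(R_n=0)=\frac1\delta,\qquad P(R_N\ge k)=(1-\delta)^k,\qquad P(R_n=k)=\binom{2n-k}{n}2^{-(2n-k)}.$$

For continuous $F$, the definition of Leadbetter [9] can be put as follows.

**Definition 2.1** *The sequence $\{Y_n\}$ has extremal index $\theta$ if $P(M_n\le u_n)\to e^{-\theta t}$ whenever $n\bar F(u_n)\to t\in(0,\infty)$.*

Records of dependent stationary sequences were studied by Haiman [7] and by Falk, Khorrami and Padoan [6]. Basrak, Planinić and Soulier [3] proved a compound Poisson limit for rescaled record times. They assume mixing and anticlustering conditions, and joint regular variation after a marginal transformation. Their limit depends on the whole tail process. Our bounds require no tail process, and those of section 3 do not even require ergodicity.

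The closest result for general reversible chains is due to Chikina, Frieze and Pegden [5]. Their outlier inequality shows that $n$ is a record time with probability at most $(n+1)^{-1/2}$, so that $\mathbf ER_n\le2\sqrt n$. They cut a path at its extreme point and use reversibility to compare the two pieces. We start from the same idea and turn it into an operator bound, which can then be iterated.

## 3 A Bound for All Reversible Chains

**Theorem 3.1** *For every stationary reversible Markov chain and every $f$:*

(i) $\mathbf E\binom{R_N+j}{j}\le\delta^{-j}$ *for all $j\ge1$. In particular,* $\mathbf E(1+R_N)\le\sqrt{\mathbf E(1+N)}$.

(ii) $P(R_N\ge k)\le5(1-\delta)^k$ *for all $k\ge1$.*

(iii) $P(R_n\ge k)\le5\exp\{-k^2/(4n-2k)\}$ *for $1\le k\le n$.*

Part (iii) is an analogue, for records, of Carne's bound [4] on the distance travelled by a reversible chain. The proof needs some notation and two lemmas. Let
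$$\sigma=\inf\{n\ge1:Y_n\ge Y_0\},\qquad T=\inf\{n\ge1:Y_n>Y_0\},$$
and put $q_k(x)=P_x(\sigma>k)$ and $\tilde q_k(x)=P_x(T>k)$. The two times differ because of ties, which a Metropolis algorithm produces at every rejection. Define
$$Hg(x)=\mathbf E_x[s^Tg(X_T);\,T<\infty],\qquad G=\sum_{k\ge0}H^k,\qquad U=\sum_{n\ge0}s^nP^n,$$
$$Kg(x)=\mathbf E_x\sum_{0\le n<\sigma}s^ng(X_n),\qquad \tilde Kg(x)=\mathbf E_x\sum_{0\le n<T}s^ng(X_n).$$
By the strong Markov property, $H^k1(x)=P_x(R_N\ge k)$ and
$$Gg(x)=\sum_{n\ge0}s^n\,\mathbf E_x[g(X_n);\ n\text{ is a record time}].$$
All these kernels are dominated by $U$, so they are bounded on $L^2(\pi)$. Reversing the path $(X_0,\dots,X_n)$ shows that $K$ is the adjoint of $G$.

The identity in the next lemma is a form of the Wiener–Hopf factorization for Markov chains (see Vigon [17]).

**Lemma 3.1** *For real $g\in L^2(\pi)$ and bounded measurable $\psi$,*
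$$\int\psi(f)\,Kg\,\tilde Kg\,d\pi=\sum_{n\ge0}s^n\,\mathbf E[g(X_0)g(X_n)\psi(M_n)].\tag{3.1}$$
*Moreover,*
$$\|G\|\le1/\delta\qquad\text{and}\qquad\|Kg\|^2\le2\langle g,Ug\rangle.\tag{3.2}$$

**Proof:** Split the $n$th expectation according to the first time $i$ at which $Y_i=M_n$. This is the event that the values before time $i$ are less than $Y_i$, and those at times $i+1,\dots,n$ are at most $Y_i$. Given $X_i=x$, the backward and forward paths are independent, and both have law $P_x$. Summing over $i$ and $n-i$ gives (3.1).

If $g\ge0$ then $0\le Kg\le\tilde Kg$. Hence (3.1) with $\psi=1$ gives $\|Kg\|^2\le\langle g,Ug\rangle\le\|g\|^2/\delta^2$. Since $|Kg|\le K|g|$ in general, $\|G\|=\|K\|\le1/\delta$.

For the last claim, let $Zg(x)=\mathbf E_x[s^\sigma g(X_\sigma);\,\sigma<T]$. The event $\{\sigma=n<T\}$ says that $Y_0=Y_n$ and all values in between are smaller. It is invariant under reversal, so $Z$ is a symmetric sub-Markov kernel and $0\le I-Z\le2I$. The strong Markov property gives $\tilde K=K+Z\tilde K$. With $v=\tilde Kg$ we therefore have
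$$\|Kg\|^2=\|(I-Z)v\|^2\le2\langle(I-Z)v,v\rangle=2\langle Kg,\tilde Kg\rangle=2\langle g,Ug\rangle.\qquad∎$$

To pass from $G$ to the powers of $H$, we adapt the weighted estimates by which Wei [18], following Helffer and Sjöstrand, derives semigroup bounds from resolvent bounds. Put $p_j=H^j1$ and $b_j=\|p_j\|^2$. Then $1=b_0\ge b_1\ge\cdots$, and
$$\sum_jb_j\le\sum_j\pi(p_j)=\langle1,G1\rangle\le1/\delta.\tag{3.3}$$

**Lemma 3.2** *Let $0=w_{-1}\le w_0\le w_1\le\cdots$ be bounded, and let $d_j=w_j-w_{j-1}$. Then*
$$\delta^2\sum_{j\ge0}w_j^2b_j\le\sum_{j\ge0}d_j^2b_j.$$

**Proof:** We have $w_jp_j=\sum_{l=0}^jH^l(d_{j-l}\,p_{j-l})$. Let $\varphi=(\sum_id_i^2p_i^2)^{1/2}$. Minkowski's inequality in $\ell^2$ gives, pointwise,
$$\Big(\sum_jw_j^2p_j^2\Big)^{1/2}\le\sum_lH^l\varphi=G\varphi.$$
Square, integrate, and use $\|G\|\le1/\delta$. ∎

**Proof:** (Of Theorem 3.1) Since $G^j=\sum_k\binom{k+j-1}{j-1}H^k$, we have
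$$\mathbf E\binom{R_N+j}{j}=\sum_{k\ge0}\binom{k+j-1}{j-1}P(R_N\ge k)=\langle1,G^j1\rangle\le\delta^{-j}.$$
This is (i). For (ii), put $r=1-\delta$. As $P(R_N\ge k)\le\sqrt{b_k}$, it suffices to prove $\sqrt{b_k}\le5r^k$.

Suppose first that $\delta\ge1/4$. Take $w_j=r^{-j}$ for $0\le j<k$, and $w_j=r^{1-k}/s$ for $j\ge k$. Then $d_0=1$, $d_j=\delta w_j$ for $0<j<k$, and $d_k=\delta^2w_k$. Lemma 3.2 yields $\delta^2+\delta^2w_k^2b_k\le1+\delta^4w_k^2b_k$. Hence
$$\sqrt{b_k}\le\frac1{\delta w_k}=\Big(1+\frac1\delta\Big)r^k\le5r^k.$$

Now suppose that $\delta<1/4$. Let $\ell$ be an integer nearest to $1/(2\delta)$, so that $t=2\ell\delta\in[1-\delta,1+\delta]$. If $k<\ell$ then $5r^k\ge5(1-\ell\delta)>1$, and there is nothing to prove. Otherwise let $i=k-\ell$. Take $w_j=r^{-j}-r^{j+2}$ for $-1\le j\le i$, and $w_j=w_i$ for $j>i$. For $0\le j\le i$ we have $d_j=\delta(r^{-j}+r^{j+1})$, so
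$$d_j^2-\delta^2w_j^2=\delta^2r(2-\delta)(2+\delta r^{2j+1})\le4r\delta^2.$$
Lemma 3.2 gives $w_i^2\sum_{j>i}b_j\le4r\sum_{j\le i}b_j$. Since $w_i^2+4r\ge r^{-2i}$, it follows from (3.3) that
$$\ell\,b_k\le\sum_{j>i}b_j\le\frac{4r^{2i+1}}{\delta},\qquad\text{so that}\qquad b_k\le\frac{8r^{2k}}{t\,r^{2\ell-1}}.$$
Using $\log r\ge-\delta/(1-\delta)$, then monotonicity in $t$, then monotonicity in $\delta$, we get
$$t\,r^{2\ell-1}\ge te^{-(t-\delta)/(1-\delta)}\ge(1+\delta)e^{-1/(1-\delta)}\ge\tfrac54e^{-4/3}>\tfrac8{25}.$$
This proves (ii).

Finally, $s^nP(R_n\ge k)\le P(R_N\ge k)$, so $P(R_n\ge k)\le5(1-\delta)^{k-n}(1+\delta)^{-n}$. Choose $\delta=k/(2n-k)$, letting $\delta\uparrow1$ if $k=n$. This gives
$$P(R_n\ge k)\le5\exp\Big\{-\frac{2n-k}2\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big]\Big\}.\tag{3.4}$$
The square bracket is at least $\delta^2$, and (iii) follows. ∎

To see that these bounds are sharp, run a stationary RWM algorithm on any density on $\mathbb R$, with a symmetric proposal density whose scale tends to zero. The rejection probability tends to zero, because translation is continuous in $L^1$. Hence the laws of $R_n$ and $R_N$ converge to those in Theorem 2.1.

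For the limiting laws, (i) is an equality for every $j$, and (ii) is an equality with $1$ in place of $5$. The standard entropy bound for binomial coefficients shows that the right side of (3.4) is at most $5(2n+1)$ times the random walk probability of $\{R_n=k\}$. In particular, the coefficient $4$ in (iii) cannot be lowered. We have not optimized the factor $5$, but the i.i.d. case with $k=1$ shows that it cannot be replaced by $1$.

## 4 Records and Geometric Ergodicity

In this section $F$ is continuous and the chain is geometrically ergodic. For reversible chains this implies [13, 15] that there is $\lambda\in[0,1)$ with
$$\|Pg\|\le\lambda\|g\|\quad\text{whenever }\pi(g)=0.\tag{4.1}$$
Put $\gamma=1-\lambda$ and $u^*=\sup\{u:F(u)<1\}$. Limits in $u$ are taken as $u\uparrow u^*$. Define
$$\tau_u=\inf\{n\ge0:Y_n>u\},\qquad h_u(x)=\mathbf E_x\tau_u,\qquad m(u)=\mathbf E\tau_u,\qquad\theta(u)=\frac1{m(u)\bar F(u)}.$$
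The first lemma collects known facts about hitting times (compare Aldous and Brown [1]).

**Lemma 4.1** *If $0<F(u)<1$, then*
$$P(M_n\le u)\le F(u)(1-\gamma\bar F(u))^n,\qquad\gamma\le\theta(u)\le\frac2{F(u)},\qquad\|h_u-m(u)\|^2\le\frac{m(u)}\gamma.$$
*The extremal index exists and equals $\theta$ if and only if $\theta(u)\to\theta$.*

**Proof:** Let $D=\{f\le u\}$ and $P_Dg=\mathbf 1_DP(\mathbf 1_Dg)$. For $g\ge0$ vanishing off $D$,
$$\langle g,Pg\rangle\le\lambda\|g\|^2+\gamma\pi(g)^2\le(1-\gamma\bar F(u))\|g\|^2.$$
Since $P_D$ is self-adjoint and preserves positivity, $\|P_D\|\le1-\gamma\bar F(u)$. This bounds $a_n:=P(M_n\le u)=\langle\mathbf 1_D,P_D^n\mathbf 1_D\rangle$ as claimed. Also $a_n\ge(1-(n+1)\bar F(u))^+$. Summing both bounds over $n$ gives the bounds on $\theta(u)$.

Write $m=m(u)$. The function $h_u=\sum_nP_D^n\mathbf 1_D$ vanishes off $D$ and satisfies $(I-P)h_u=1$ on $D$. Hence $\gamma\|h_u-m\|^2\le\langle h_u,(I-P)h_u\rangle=m$.

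Now let $m\ge1$ and $A_n=\sum_{k\ge n}a_k=\langle P_D^n\mathbf 1_D,h_u\rangle$. Then $|A_n-ma_n|\le\sqrt{m/\gamma}$. From $A_0=m$ and $A_{n+1}=A_n-a_n$, induction gives $|A_n-m(1-1/m)^n|\le\sqrt{m/\gamma}$. Therefore
$$|a_n-(1-1/m)^n|\le2/\sqrt{\gamma m}\quad\text{for all }n.$$
As $m(u)\to\infty$, the last assertion follows. ∎

Let $\rho(x)=\mathbf E_x\sigma$ and $\tilde\rho(x)=\mathbf E_xT$, so that $1\le\rho\le\tilde\rho$. The next lemma links records to maxima.

**Lemma 4.2** *The expected number of record times $n\ge0$ with $X_n\in B$ is $\int_B\rho\,d\pi$. Furthermore,*
$$m(u)=\int_{\{f\le u\}}\rho\,\tilde\rho\,d\pi.\tag{4.2}$$

**Proof:** Let $s\uparrow1$ in $\langle1,G\mathbf 1_B\rangle=\langle K1,\mathbf 1_B\rangle$, and in (3.1) with $g=1$ and $\psi=\mathbf 1_{(-\infty,u]}$. ∎

By (4.2), $m$ is continuous on $(-\infty,u^*)$, so for each $t\ge1$ there is a least $v(t)$ with $m(v(t))=t$. Let $\Lambda(u)=\int_{\{f\le u\}}\rho\,d\pi$.

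**Lemma 4.3** *Almost surely, $R_n=\Lambda(v(n))+o(\log n)$.*

**Proof:** Let $u_j=v(e^j)$, $B_0=\{f\le u_0\}$ and $B_j=\{u_{j-1}<f\le u_j\}$ for $j\ge1$. Let $W_j$ be the number of record times $n\ge0$ with $X_n\in B_j$. Lemmas 4.1 and 4.2 give
$$\|\rho\mathbf 1_{B_j}\|^2\le e^j,\qquad\pi(B_j)\le e^{1-j}/\gamma,\qquad\text{and hence}\qquad\mathbf EW_j\le\sqrt{e/\gamma}.$$

If $\pi(g)=0$ then $\langle g,Ug\rangle\le\|g\|^2/\gamma$. By (3.2),
$$|\langle g,G\mathbf 1_{B_j}\rangle|=|\langle Kg,\mathbf 1_{B_j}\rangle|\le\|g\|\sqrt{2\pi(B_j)/\gamma}.$$
Thus $G\mathbf 1_{B_j}$ has variance at most $2\pi(B_j)/\gamma$ under $\pi$. Letting $s\uparrow1$, the same bound holds for $y_j(x)=\mathbf E_xW_j$.

For $i\le j$, let $V_{ij}$ count the pairs of record times $n\le n'$ with $X_n\in B_i$ and $X_{n'}\in B_j$. By the Markov property at time $n$, $\mathbf EV_{ij}=\langle\rho\mathbf 1_{B_i},y_j\rangle$. Therefore
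$$|\mathbf EV_{ij}-\mathbf EW_i\,\mathbf EW_j|\le\|\rho\mathbf 1_{B_i}\|\,\|y_j-\pi(y_j)\|\le\frac{\sqrt{2e}}\gamma\,e^{-(j-i)/2}.$$
Now $V_{ij}=W_iW_j$ for $i<j$, and $V_{jj}\ge W_j^2/2$. So $S_J=W_0+\dots+W_J$ has variance $O(J)$. Chebyshev's inequality and the Borel–Cantelli lemma give $S_J=\Lambda(u_J)+o(J)$ almost surely along the squares. This extends to all $J$, because $S_J$ is non-decreasing and $\mathbf EW_j$ is bounded.

It remains to convert levels into times. The bounds
$$P(\tau_{u_j}\le e^j/j^2)\le(j^{-2}+e^{-j})/\gamma,\qquad P(\tau_{u_j}>j^2e^j)\le j^{-2}$$
are summable, so $\log\tau_{u_j}\sim j$ almost surely. Given $\varepsilon\in(0,1)$, put $J_\pm=\lfloor(1\pm\varepsilon)\log n\rfloor$. Then $S_{J_-}\le1+R_n\le S_{J_+}$ for all large $n$. Both $\Lambda(u_{J_-})$ and $\Lambda(u_{J_+})$ are within $(2\varepsilon\log n+1)\sqrt{e/\gamma}$ of $\Lambda(v(n))$, and the lemma follows. ∎

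Let $\pi_u=\pi(\cdot\mid f>u)$, with $L^2$ norm $\|\cdot\|_u$. Where $m(f)>0$, put $\eta=\rho/m(f)$ and $\tilde\eta=\tilde\rho/m(f)$.

**Lemma 4.4** *We have $\lim_{k\to\infty}\limsup_u\|\eta-q_k\|_u=0$, and likewise for $\tilde\eta-\tilde q_k$.*

**Proof:** Fix $\varepsilon>0$, $k\ge1$ and $u$ with $m(u)\ge1$. Put $m_j=(1+\varepsilon)^jm(u)$, $u_0=u$, and $u_j=v(m_j)$ for $j\ge1$. Let $B_j=\{u_{j-1}<f\le u_j\}$ and $\Delta_j=|h_{u_j}-m_j|$.

Start the chain at $x\in B_j$. On $\{\sigma>k\}$, the time $\sigma-k$ lies between the hitting times $\tau_{u_{j-1}}$ and $\tau_{u_j}$ of the chain restarted from $X_k$. Hence
$$q_km_{j-1}-P^k\Delta_{j-1}\le\rho\le k+q_km_j+P^k\Delta_j\quad\text{on }B_j,$$
and so
$$|\eta-q_k|\le\varepsilon+\frac k{m(u)}+\frac{P^k(\Delta_{j-1}+\Delta_j)}{m_{j-1}}\quad\text{on }B_j.\tag{4.3}$$
By (4.1), $\|\mathbf 1_{B_j}P^kg\|\le(\bar F(u)^{1/2}+\lambda^k)\|g\|$ for every $g$. By Lemma 4.1, $\|\Delta_{j-1}+\Delta_j\|^2\le4m_j/\gamma$. Summing over $j\ge1$, the last term of (4.3) has squared $\|\cdot\|_u$ norm at most
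$$\frac{(\bar F(u)^{1/2}+\lambda^k)^2}{\bar F(u)}\sum_{j\ge1}\frac{4m_j}{\gamma m_{j-1}^2}=(\bar F(u)^{1/2}+\lambda^k)^2\,\frac{4(1+\varepsilon)^2}{\gamma\varepsilon}\,\theta(u).$$
Let $u\uparrow u^*$, then $k\to\infty$, then $\varepsilon\to0$. The argument for $T$ is identical. ∎

**Theorem 4.1** *Let the chain be reversible and geometrically ergodic, with $F$ continuous. Let $\theta=\liminf_u\theta(u)\ge\gamma$, which is the extremal index whenever that exists. Then, almost surely,*
$$1\le\liminf_{n\to\infty}\frac{R_n}{\log n}\le\limsup_{n\to\infty}\frac{R_n}{\log n}\le\frac1{\sqrt\theta}.$$
*Suppose further that $\kappa_k=\lim_u\pi_u(q_k)$ and $\theta_k=\lim_u\pi_u(q_k\tilde q_k)$ exist for every $k$. Then the extremal index exists and equals $\lim_k\theta_k$, and $R_n/\log n\to\theta^{-1}\lim_k\kappa_k$ almost surely.*

**Proof:** By (4.2), the image of the measure $\rho\tilde\rho\,d\pi$ under $f$ is $dm$. Therefore
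$$\pi_u(\eta\tilde\eta)=\frac1{\bar F(u)}\int_u^{u^*}\frac{dm}{m^2}=\theta(u).\tag{4.4}$$
Let $\Phi(u)=\int_{\{f>u\}}\eta\,d\pi$ and $c(u)=m(u)\Phi(u)=\pi_u(\eta)/\theta(u)$. Since $\eta\le\tilde\eta$, the Cauchy–Schwarz inequality and (4.4) give
$$c(u)\le\theta(u)^{-1/2}\le\gamma^{-1/2}.$$
We have $d\Lambda=-m\,d\Phi$, and integration by parts gives
$$\Lambda(v(n))=\int_1^nc(v(t))\,\frac{dt}t+O(1).$$
By Lemma 4.3, all limit points of $R_n/\log n$ lie between $\liminf_uc(u)$ and $\limsup_uc(u)$. This proves the upper bound.

Let $\varepsilon>0$. By Lemma 4.4 and (4.4), for each sufficiently large $k$ and all $u$ close enough to $u^*$,
$$|\pi_u(\eta)-\pi_u(q_k)|\le\varepsilon,\qquad|\theta(u)-\pi_u(q_k\tilde q_k)|\le\varepsilon.\tag{4.5}$$
As $\tilde q_k\le1$, we get $\pi_u(\eta)\ge\theta(u)-2\varepsilon$, and so $c(u)\ge1-2\varepsilon/\gamma$. This proves the lower bound.

Under the further assumption, $\kappa_k$ and $\theta_k$ are non-increasing in $k$. Then (4.5) shows that $\theta(u)\to\lim_k\theta_k$ and $\pi_u(\eta)\to\lim_k\kappa_k$, which gives the last assertion. ∎

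For chains on the line, the inequality often becomes an identity.

**Corollary 4.1** *Let the chain in Theorem 4.1 live on an interval, with $P(x,dy)=p(x,y)\,dy+(1-a(x))\,\delta_x(dy)$. Suppose that, as $x\uparrow u^*$, $a(x)\to a$ and $\tilde q_k(x)$ converges for each $k$. Let $\tilde q=\lim_k\lim_x\tilde q_k(x)$. Then the extremal index is $\theta=a\tilde q^{\,2}$, and*
$$\frac{R_n}{\log n}\to\frac1{\tilde q}=\sqrt{\frac a\theta}\quad\text{almost surely.}$$

**Proof:** On the event that the first step is a move, all later states have absolutely continuous laws, so the chain almost surely never returns to its starting point. Hence $\tilde q_k(x)=q_k(x)+(1-a(x))\tilde q_{k-1}(x)$. It follows that $\lim_k\kappa_k=a\tilde q$ and $\lim_k\theta_k=a\tilde q^{\,2}$. ∎

The next hypotheses are the stochastic-order versions of the two likelihood-ratio conditions in [14, Definitions 4.1 and 4.2].

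**Corollary 4.2** *Let the chain in Theorem 4.1 live on an interval and have a transition density. Suppose that, under $P_x$, $X_1$ is stochastically non-decreasing in $x$ and $X_1-x$ is stochastically non-increasing in $x$. Then the extremal index $\theta$ exists, and $R_n/\log n\to\theta^{-1/2}$ almost surely.*

**Proof:** Run two chains from $x<x'$, using the quantile coupling at each step. The difference $X_n'-X_n$ is non-negative and non-increasing, so $X_n'-x'\le X_n-x$. Thus each $\tilde q_k$ is monotone, and Corollary 4.1 applies with $a=1$. ∎

At a geometric time, the worst case for a given spectral gap can be found exactly.

**Theorem 4.2** *Among reversible chains satisfying (4.1), with $F$ continuous,*
$$\sup\,\mathbf E(1+R_N)=\frac{\sqrt{\delta^2+s\gamma}}{s\gamma}\,\log\Big(1+\frac{s\gamma}{\delta^2}\Big).$$

The right side is the i.i.d. value when $\gamma=1$, and tends to the random walk value $1/\delta$ as $\gamma\to0$.

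**Proof:** Let $\beta=s\gamma$, $\psi=\delta^2+\beta\bar F$ and $\mathcal I=\int d\pi/\psi(f)=\int_0^1(\delta^2+\beta w)^{-1}dw$. Lemma 4.1 gives
$$\mathbf E\bar F(M_n)=\int P(M_n<u)\,dF(u)\le\int_0^1(1-w)(1-\gamma w)^n\,dw.$$
By (3.1),
$$\int\psi(f)(K1)^2\,d\pi\le\sum_ns^n\,\mathbf E\psi(M_n)\le1+\int_0^1\frac{\beta(1-w)}{\delta^2+\beta w}\,dw=(\delta^2+\beta)\,\mathcal I.$$
The Cauchy–Schwarz inequality now gives $\mathbf E(1+R_N)=\pi(K1)\le\sqrt{\delta^2+\beta}\;\mathcal I$, which is the stated value.

For the converse, let $\pi$ be uniform on $(0,1)$. At each step draw afresh from $\pi$ with probability $\gamma$, and otherwise make an RWM step with proposal uniform on $(x-\varepsilon,x+\varepsilon)$. This chain satisfies (4.1). Split the sum defining $K1$ at the first fresh draw, and apply Theorem 2.1 with $s(1-\gamma)$ in place of $s$. As $\varepsilon\to0$,
$$K1(x)\to\frac1{\sqrt{\delta^2+\beta}}\Big(1+\frac{\beta x}{\delta^2+\beta(1-x)}\Big)=\frac{\sqrt{\delta^2+\beta}}{\delta^2+\beta(1-x)}.$$
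Integrating over $x$ completes the proof. ∎

## 5 Records and Polynomial Mixing

Between the logarithmic growth of section 4 and the square root of section 3 lies a range of powers. Let
$$\alpha(n)=\sup_{A,B}|P(X_0\in A,X_n\in B)-\pi(A)\pi(B)|.$$

**Theorem 5.1** *Let the chain be reversible, with $F$ continuous and $\alpha(n)=O(n^{-\nu})$ for some $\nu>0$. Then $\mathbf ER_n=O(n^{1/(2+2\nu)})$.*

**Proof:** By reversibility, $n$ is a record time with probability $\pi(q_n)$. Comparing coefficients of $s^n$ in (3.1), with $g=1$, gives for $u\le\infty$
$$n\int_{\{f\le u\}}q_n^2\,d\pi\le\sum_{i=0}^n\int_{\{f\le u\}}q_i\,\tilde q_{n-i}\,d\pi=P(M_n\le u).\tag{5.1}$$

Let $w=\bar F(u)>0$, $l\ge1$ and $a_j=P(Y_0,Y_l,\dots,Y_{jl}\le u)$. Conditioning on $X_{(j-1)l}$ gives $a_j\le(1-w)a_{j-1}+\alpha(l)$, since a function with values in $[0,1]$ is a mixture of indicators. Hence
$$P(M_n\le u)\le e^{-nw/l}+\alpha(l)/w.$$
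Let $w_i=2^in^{-\nu/(1+\nu)}$ and $\bar F(u_i)=w_i$, for those $i\ge0$ with $w_i<1$. Take $l=\lceil nw_i/(2i+2)\rceil$, which is at most $nw_i/(i+1)$ once $n\ge2^{1+\nu}$. We obtain
$$P(M_n\le u_i)\le e^{-i}+C(i+1)^\nu2^{-i(1+\nu)},\tag{5.2}$$
with $C$ independent of $n$ and $i$.

The levels $u_i$ cut the state space into $\{f>u_0\}$ and, for each $i$, a subset of $\{f\le u_i\}$ of measure at most $w_i$. Apply the Cauchy–Schwarz inequality and (5.1) on each piece. By (5.2),
$$\sqrt n\,\pi(q_n)\le\sqrt{w_0}+\sum_i\sqrt{w_iP(M_n\le u_i)}=O(\sqrt{w_0}).$$
Thus $\pi(q_n)=O(n^{-1+1/(2+2\nu)})$, and the result follows on summing over $n$. ∎

Section 6.2 shows that the exponent is sharp for every $\nu$.

## 6 Some Examples

### 6.1 Random walk Metropolis on a light-tailed density

Consider an RWM algorithm on the line with symmetric increment density $\omega$. Suppose that the target density satisfies $(\log\pi)'(x)\to-\zeta$ as $x\to\infty$, where $0<\zeta\le\infty$. Suppose also that the chain is geometrically ergodic; see [11] for sufficient conditions. Let $\{S_i\}$ be the random walk started at $0$ with increment law
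$$\mu(dz)=\omega(z)\min(1,e^{-\zeta z})\,dz+(1-a)\,\delta_0(dz),\qquad a=\int\omega(z)\min(1,e^{-\zeta z})\,dz.$$

**Theorem 6.1** *This chain has an extremal index $\theta$, and almost surely*
$$\frac{R_n}{\log n}\to\sqrt{\frac a\theta}=\frac1{P(S_i\le0\text{ for all }i\ge1)}.$$

**Proof:** By dominated convergence, the law of $X_1-x$ under $P_x$ tends to $\mu$ in total variation as $x\to\infty$. By induction, the law of $(X_i-x)_{i\le k}$ tends in total variation to that of $(S_i)_{i\le k}$. Hence $\tilde q_k(x)\to P(S_1,\dots,S_k\le0)$, and Corollary 4.1 applies. ∎

The extremal index of such algorithms is studied in the journal version of [14]. Theorem 6.1 says that it can be read off from the acceptance rate in the tail and the growth of the number of records.

For the standard exponential target with increments uniform on $(-1,1)$, considered in [14], we have $a=1-1/(2e)$. For a Gaussian target the walk $\{S_i\}$ never moves up, so $a=\theta=1/2$ and $R_n\sim\log n$. The Gaussian autoregression of [14] has $a=\tilde q=1$ in Corollary 4.1, so $\theta=1$ and again $R_n\sim\log n$.

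### 6.2 Random walk Metropolis on a heavy-tailed density

**Theorem 6.2** *Consider the stationary RWM algorithm with target density proportional to $(1+x^2)^{-\nu-1/2}$, $\nu>0$, and increments uniform on $(-d,d)$. Then $\mathbf ER_n$ is of exact order $n^{1/(2+2\nu)}$. For the Cauchy density the order is $n^{1/3}$.*

**Proof:** We first check that $\alpha(n)=O(n^{-\nu})$. This is the familiar rate for such algorithms [8], and we use the standard method of weak Poincaré inequalities (see [2]). Below, $c$ and $C$ are positive constants depending only on $\nu$ and $d$.

The acceptance probabilities are bounded below, so $P^2(x,dy)\ge c\,\mathbf 1_{\{|x-y|\le d\}}\,dy$. Let $\xi_j$, $j\in\mathbb Z$, be independent and uniform on $[jd/2,(j+1)d/2)$. On this interval the target density is comparable to $\pi_j=(1+|j|)^{-1-2\nu}$. For $0\le g\le1$,
$$\mathcal E(g):=\|g\|^2-\|Pg\|^2=\tfrac12\mathbf E(g(X_2)-g(X_0))^2\ge c\sum_j\pi_j\,\mathbf E(g(\xi_{j+1})-g(\xi_j))^2.$$
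Telescoping and the Cauchy–Schwarz inequality give $\pi_j\,\mathbf E(g(\xi_j)-g(\xi_0))^2\le C|j|\,\mathcal E(g)$. Therefore, for every $J\ge1$,
$$\mathrm{Var}_\pi(g)\le C\sum_j\pi_j\,\mathbf E(g(\xi_j)-g(\xi_0))^2\le C\big(J^2\mathcal E(g)+J^{-2\nu}\big).$$
Taking $J$ to be a large multiple of $\mathrm{Var}_\pi(g)^{-1/(2\nu)}$ gives $\mathcal E(g)\ge c\,\mathrm{Var}_\pi(g)^{1+1/\nu}$.

Thus $V_n(A)=\mathrm{Var}_\pi(P^n\mathbf 1_A)$ satisfies $V_n-V_{n+1}\ge cV_n^{1+1/\nu}$, and so $V_n(A)\le Cn^{-\nu}$ uniformly in $A$. With $i=\lfloor n/2\rfloor$, reversibility gives
$$\alpha(n)\le\sup_{A,B}\sqrt{V_i(A)V_{n-i}(B)}=O(n^{-\nu}).$$
Theorem 5.1 now gives the upper bound.

For the lower bound, fix $i$ so large that the right side of (5.2) is at most $1/4$. The corresponding level $u_i$ is of order $n^{1/(2+2\nu)}$. With probability at least $1/4$ we have both $X_0\le0$ and $M_n>u_i$. Each record raises the maximum by at most $d$, so on this event $R_n\ge u_i/d$. ∎

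### 6.3 Chains with a prescribed extremal index

**Theorem 6.3** *For every $\theta\in(0,1]$ and $c\in[1,\theta^{-1/2}]$ there are a uniformly ergodic reversible chain and a function $f$, with $F$ continuous and extremal index $\theta$, such that $R_n/\log n\to c$ almost surely.*

**Proof:** For $\theta=1$ use an i.i.d. sequence. Otherwise let the state be $(x,i)\in[0,1)\times\{0,1\}$, and let $f(x,i)=x$. Let $\pi$ be the product of the uniform and Bernoulli($p$) distributions. Regard each interval $I_j=[1-1/j,\,1-1/(j+1))$, $j\ge1$, as a circle.

With probability $\theta$ the chain draws afresh from $\pi$. Otherwise it stays put if $i=0$. If $i=1$ and $x\in I_j$, it moves $x$ round $I_j$ by a step uniform on $(-|I_j|/j,\,|I_j|/j)$. This chain is reversible and uniformly ergodic.

Fix $k$ and let $u\uparrow1$. The $\pi_u$-probability that $x$ is within $k$ steps of an end of its interval tends to zero. After a fresh draw, the chance of exceeding $u$ by time $k$ is at most $k(1-u)$. So on $\{i=0\}$ we have $q_k\to\theta$ and $\tilde q_k\to1$. On $\{i=1\}$, both functions converge in $\pi_u$-probability to the chance that a symmetric random walk sets no record by time $\min(k,N)$, where $s=1-\theta$. By Theorem 2.1 this chance tends to $\sqrt\theta$ as $k\to\infty$.

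Hence $\lim_k\theta_k=\theta$ and $\lim_k\kappa_k=(1-p)\theta+p\sqrt\theta$. Theorem 4.1 gives $R_n/\log n\to1-p+p\,\theta^{-1/2}$, and $p\in[0,1]$ is arbitrary. ∎

### 6.4 A non-reversible chain

Let $0<\theta<1$ and $L=-\log(1-\theta)$. From $x\ge0$, move to $x+L$ with probability $1-\theta$. Otherwise restart from the density $e^{-y}/\theta$ on $[0,L)$. This chain is uniformly ergodic, with standard exponential stationary distribution.

**Theorem 6.4** *This chain has extremal index $\theta$, and $R_n/\log n\to1/\theta$ almost surely.*

**Proof:** The restarts divide the path into i.i.d. cycles, with mean length $1/\theta$ and standard exponential maxima. By the law of large numbers, the extremal index is $\theta$ and $M_n\sim\log n$ almost surely. The initial incomplete cycle changes $R_n$ by an amount that stays bounded in $n$, so we discard it.

Let $W_j$ be the number of records with values in $[jL,(j+1)L)$. Successive visits to this interval occur at i.i.d. points, and each is followed by an upward move with probability $1-\theta$, independently. The $i$th visit is a record exactly when it is the highest so far and no earlier visit was followed by an upward move. Thus
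$$\mathbf EW_j=\sum_{i\ge1}\frac{\theta^{i-1}}i=\frac L\theta.$$
The part of the path above $L$, lowered by $L$, is a copy of the whole path, so $\{W_j\}$ is stationary. By the ergodic theorem, $(W_0+\dots+W_{J-1})/J$ converges almost surely to a limit with mean $L/\theta$. Permuting finitely many cycles alters only finitely many $W_j$, so the limit is constant by the Hewitt–Savage law. Since $M_n\sim\log n$, the result follows. ∎

The square root in Theorem 4.1 is therefore a consequence of reversibility, and does not follow from geometric ergodicity alone.

## References

[1] Aldous, D.J. and Brown, M. (1992), Inequalities for rare events in time-reversible Markov chains I, in *Stochastic Inequalities*, IMS Lecture Notes **22**, 1-16.

[2] Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2023), Weak Poincaré inequalities for Markov chains: theory and applications, arXiv:2312.11689.

[3] Basrak, B., Planinić, H. and Soulier, P. (2018), An invariance principle for sums and record times of regularly varying stationary sequences, *Probab. Theory Related Fields*, **172**, 869-914.

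[4] Carne, T.K. (1985), A transmutation formula for Markov chains, *Bull. Sci. Math.*, **109**, 399-405.

[5] Chikina, M., Frieze, A. and Pegden, W. (2017), Assessing significance in a Markov chain without mixing, *Proc. Natl. Acad. Sci. USA*, **114**, 2860-2864.

[6] Falk, M., Khorrami, A. and Padoan, S.A. (2018), Records for some stationary dependent sequences, arXiv:1807.00337.

[7] Haiman, G. (1987), Étude des extrêmes d'une suite stationnaire $m$-dépendante avec une application relative aux accroissements du processus de Wiener, *Ann. Inst. H. Poincaré Probab. Statist.*, **23**, 425-457.

[8] Jarner, S.F. and Roberts, G.O. (2007), Convergence of heavy-tailed Monte Carlo Markov chain algorithms, *Scand. J. Statist.*, **34**, 781-815.

[9] Leadbetter, M.R. (1983), Extremes and local dependence in stationary sequences, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **65**, 291-306.

[10] Majumdar, S.N. and Ziff, R.M. (2008), Universal record statistics of random walks and Lévy flights, *Phys. Rev. Lett.*, **101**, 050601.

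[11] Mengersen, K.L. and Tweedie, R.L. (1996), Rates of convergence of the Hastings and Metropolis algorithms, *Ann. Statist.*, **24**, 101-121.

[12] Rényi, A. (1962), Théorie des éléments saillants d'une suite d'observations, *Ann. Fac. Sci. Univ. Clermont-Ferrand*, **8**, 7-13.

[13] Roberts, G.O. and Rosenthal, J.S. (1997), Geometric ergodicity and hybrid Markov chains, *Electron. Comm. Probab.*, **2**, 13-25.

[14] Roberts, G.O., Rosenthal, J.S. and Sousa, B. (2004), Extremal indices, geometric ergodicity of Markov chains, and MCMC, Technical Report 0405, Department of Statistics, University of Toronto. Journal version, with J. Segers: *Extremes*, **9** (2006), 213-229.

[15] Roberts, G.O. and Tweedie, R.L. (2001), Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains, *J. Appl. Probab.*, **38A**, 37-41.

[16] Sparre Andersen, E. (1954), On the fluctuations of sums of random variables II, *Math. Scand.*, **2**, 195-223.

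[17] Vigon, V. (2013), LU-factorization versus Wiener-Hopf factorization for Markov chains, *Acta Appl. Math.*, **128**, 1-37.

[18] Wei, D. (2021), Diffusion and mixing in fluid flow via the resolvent estimate, *Sci. China Math.*, **64**, 507-518.
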